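# RIGIDITY OF PROX-REGULAR SETS IN TYPICAL FINITE-DIMENSIONAL NORMED SPACES AND ITS APPLICATION TO SEPARATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that for a Baire-typical norm on $\mathbb R^n$, $n\ge3$, every compact connected uniformly prox-regular set is a convex set with finitely many open convex holes removed. In particular, such a set is convex if its complement is connected. The same holds for certain norms whose smoothness modulus is of second order and whose convexity modulus exceeds, near zero, any prescribed function of order $o(t^2)$. It fails for every smooth norm with convexity modulus of second order. As an application, we show that in the spaces with this rigidity property, two disjoint prox-regular sets cannot in general be separated by a surface touched from both sides by balls whose radius depends only on the constant of prox-regularity.

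## 1. Introduction

In Euclidean space many nonconvex sets have a neighborhood on which the metric projection is single-valued. Every compact $C^2$ submanifold is an example. The corresponding sets in uniformly convex and uniformly smooth Banach spaces have a well-developed theory, which includes the theorem of G. E. Ivanov and M. S. Lopushanski [12] on separating such a set from a summand of a small ball by a sphere. We ask which nonconvex sets this theory applies to when the norm is not Euclidean. For most norms on $\mathbb R^n$, $n\ge3$, we show that the only compact connected examples are those that exist for an obvious reason.

Let $E=(\mathbb R^n,\|\cdot\|)$ be a normed space with unit ball $M$. We put $\mathfrak B_r(a)=a+rM$ and $\mathfrak B_r=rM$. The Euclidean norm, closed balls, and unit sphere are denoted by $|\cdot|$, $B_r(a)$, $B_r$, and $\mathbb S$. For a nonempty closed set $A$, let
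$$\varrho(x,A)=\min_{a\in A}\|x-a\|,\qquad P(x,A)=\{a\in A:\|x-a\|=\varrho(x,A)\}.$$
The *convexity modulus* and the *smoothness modulus* of $E$ are
$$\delta(t)=\inf\Big\{1-\frac{\|x+y\|}2: x,y\in M,\ \|x-y\|\ge t\Big\},$$
$$\beta(t)=\sup\Big\{\frac{\|x+y\|+\|x-y\|}2-1:\|x\|=1,\ \|y\|\le t\Big\}.$$

Let $\mathcal M$ be the set of unit balls of all smooth and strictly convex norms on $\mathbb R^n$, with the Hausdorff metric $\operatorname{dist}_H$. These norms are uniformly convex and uniformly smooth. By V. Klee's argument [15], $\mathcal M$ is a dense $G_\delta$ subset of the Baire space of all unit balls. A property holds for a *typical* $M\in\mathcal M$ if it holds outside a set of first category.

Let $M\in\mathcal M$ and $R>0$. A nonempty closed set $A$ is *uniformly $R$-prox-regular* if
$$A\cap\operatorname{int}\mathfrak B_R\Big(a+R\frac{x-a}{\|x-a\|}\Big)=\emptyset\qquad\forall x\notin A,\ \forall a\in P(x,A).\tag{1.1}$$
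In the terminology of [12], such a set is weakly convex with respect to the quasiball $RM$. Condition (1.1) holds if and only if $P(x,A)$ is a singleton whenever $\varrho(x,A)<R$. See [2]; in finite dimensions a single-valued projection is automatically continuous.

For the Euclidean norm these are H. Federer's sets with positive reach [9]. They were studied in Hilbert space by F. H. Clarke, R. J. Stern, and P. R. Wolenski [8] and by R. A. Poliquin, R. T. Rockafellar, and L. Thibault [20]. The Banach space theory was developed by F. Bernard, L. Thibault, and N. Zlateva [4, 5] and by M. V. Balashov and G. E. Ivanov [2]; see also [3, 12, 14]. For $C^2$ norms with positively curved unit sphere, the compact prox-regular sets are the same as in the Euclidean case. Their curvatures were studied by D. Hug and M. Santilli [10]. G. M. Ivanov [13] showed that the Hilbert space description of prox-regularity through hypomonotonicity of the normal cone carries over only when both moduli are of second order.

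A typical convex surface has zero curvature almost everywhere (T. Zamfirescu [22]). One therefore does not expect a nonconvex smooth surface, fixed in advance, to be prox-regular for a typical norm. However, a set may be built to fit the norm, as the unit sphere itself is. In the plane this always produces many examples. We show that in higher dimensions it typically produces no compact connected examples beyond the obvious ones.

## 2. Theorems on the Rigidity of Prox-Regular Sets

Consider the sets
$$A=C\setminus\bigcup_{j=1}^k W_j,\qquad W_j=C_j+\operatorname{int}\mathfrak B_R,\tag{2.1}$$
where $k\ge0$, the sets $C,C_1,\dots,C_k$ are nonempty, compact, and convex, and the *holes* $W_j$ are pairwise disjoint subsets of $C$.

**Remark 2.1.** For any $M\in\mathcal M$, the set (2.1) is uniformly $R$-prox-regular. For $x\notin C$, condition (1.1) follows from the convexity of $C$ and the inclusion $\partial C\subset A$. Let $x\in W_j$ and $a\in P(x,A)$. Then $a\in\partial W_j$, so $\|a-c\|=R$ for some $c\in C_j$. A hyperplane supporting $\overline{W_j}$ at $a$ supports both $\mathfrak B_R(c)$ and $\mathfrak B_{\|x-a\|}(x)$. By strict convexity, $c$ is the center of the ball in (1.1).

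We call $M\in\mathcal M$ *rigid* if, for every $R>0$, every compact connected uniformly $R$-prox-regular set has the form (2.1).

**Theorem 2.1** (on rigidity). *If $n\ge3$, then a typical ball $M\in\mathcal M$ is rigid.*

**Remark 2.2.** Two points of a uniformly $R$-prox-regular set at distance less than $2R$ are joined in the set by the projection of the segment between them. Hence a compact uniformly $R$-prox-regular set has finitely many components, and each of them is uniformly $R$-prox-regular. Theorem 2.1 describes all these components.

The classical Bunt–Motzkin theorem derives convexity from the uniqueness of nearest points in the whole space. For a rigid ball and a compact set that is connected and has connected complement, an arbitrarily thin neighborhood suffices.

**Corollary 2.1.** *Let $M$ be rigid. Let $A$ be a compact connected set such that $P(x,A)$ is a singleton for all $x$ in some neighborhood of $A$.*

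1. *If $E\setminus A$ is connected, then $A$ is convex.*
2. *If $A$ is a topological manifold of positive dimension without boundary, then $A$ is the boundary of a convex body.*

Indeed, in the first case there are no holes. In the second case $A$ is not convex, so $\operatorname{int}C\neq\emptyset$. Then $A\supset\partial C$, and $A=\partial C$ by the invariance of domain. For example, a typical three-dimensional normed space contains no uniformly prox-regular set homeomorphic to a circle or a torus.

Rigidity can occur when the moduli are almost those of a Hilbert space.

**Theorem 2.2** (on the moduli of a rigid space). *Let $n\ge3$, and let $\omega:(0,1]\to[0,+\infty)$ satisfy $\omega(t)=o(t^2)$ as $t\to+0$. Then there exists a rigid ball $M\in\mathcal M$ such that*
$$\beta(t)=O(t^2),\qquad \delta(t)\ge\omega(t)\quad\text{for all sufficiently small }t>0.\tag{2.2}$$

**Remark 2.3.** The condition $\omega(t)=o(t^2)$ is sharp. If $M\in\mathcal M$ and $\delta(t)\ge ct^2$ with $c>0$, then every set $A$ of Euclidean reach at least $\rho>0$ is uniformly prox-regular in $E$ (cf. [13]).

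To see this, let $a\in P(x,A)$, $z=(x-a)/\|x-a\|$, and let $p\in\mathbb S$ be the outer normal to $M$ at $z$. Since $M$ is smooth, $p$ is normal to $A$ at $a$. Hence $\langle p,y-a\rangle\le|y-a|^2/(2\rho)$ for $y\in A$ by [9, Theorem 4.18]. The bound on $\delta$ gives $\langle p,y-a\rangle\ge c'|y-a|^2/R$ for $y\in\mathfrak B_R(a+Rz)$, where $c'>0$ depends only on $M$. Thus (1.1) holds for $R<2\rho c'$.

**Remark 2.4.** No ball $M\in\mathcal M$ is rigid for $n=2$. It suffices to round the corners of a nonconvex polygon by small homothetic copies of arcs of $\partial M$. Condition (1.1) also passes to preimages under a quotient map onto a normed plane. So in every dimension $n\ge3$ there are nonconvex prox-regular cylinders with connected complement, and compactness cannot be dropped from Corollary 2.1.

## 3. Theorems on Rolling Sets and on Separation

Let $M\in\mathcal M$ and $r>0$. We call a nonempty closed set $D\ne E$ an *$r$-rolling set* if for each $a\in\partial D$ there is a vector $z\in\partial M$ such that
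$$\mathfrak B_r(a-rz)\subset D,\qquad D\cap\operatorname{int}\mathfrak B_r(a+rz)=\emptyset.\tag{3.1}$$
An *$r$-rolling body* is a compact $r$-rolling set with connected boundary. A *rolling body* is an $r$-rolling body for some $r>0$.

**Remark 3.1.** If two balls with disjoint interiors have a common point, then by strict convexity this point lies on the segment between their centers. So the vector $z=z(a)$ in (3.1) is unique, and an $r$-rolling set is uniformly $r$-prox-regular. It is also $r'$-rolling for $0<r'<r$.

Theorems 2.1 and 2.2 will be deduced from the following statement.

**Theorem 3.1** (on rolling bodies). *Let $n\ge3$.*

1. *For a typical $M\in\mathcal M$, every rolling body is convex.*
2. *For any function $\omega$ as in Theorem 2.2, there exists $M\in\mathcal M$ that satisfies (2.2) and for which every rolling body is convex.*

In [12, Theorem 2.1], one of the two sets separated by a sphere is prox-regular and the other is convex. If both sets are only prox-regular, the natural substitute for the sphere is the boundary of a rolling set. In Euclidean space such boundaries are $C^{1,1}$ hypersurfaces, and placing them between two sets is the subject of T. Ilmanen's interposition lemma [11]. For a rigid ball no separation theorem of this kind holds, whatever loss in the radius is allowed.

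**Theorem 3.2** (on nonseparability). *Let $n\ge3$, let $M\in\mathcal M$ be rigid, and let $R,r>0$. Then there exist disjoint compact uniformly $R$-prox-regular sets $A_1,A_2$ such that no $r$-rolling set $D$ satisfies $A_1\subset D$ and $A_2\cap\operatorname{int}D=\emptyset$.*

We outline the proof of Theorem 3.1. To a rolling body we assign an energy, formed from its principal curvatures relative to $M$. The rolling condition bounds this energy from above. We then add fine ripples to $\partial M$ and show that any body with enough saddle points must gain a definite amount of energy in order to remain a rolling body. After finitely many steps no such body is left.

Forcing a bounded quantity to grow from scale to scale is the idea behind the theorems of D. Burago and B. Kleiner [6] and C. McMullen [17] on Jacobians of bi-Lipschitz maps. The ripples are modeled on those of J. Nash [19]. The passage to the limit uses standard tools of compensated compactness [18].

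## 4. Auxiliary Results

From now on $n\ge3$ and $d=n-1$. For $m\in\mathbb N$ and $M\in\mathcal M$, let $\mathcal D_m(M)$ be the family of $(1/m)$-rolling bodies $D\subset B_m$ for which there is a point $x$ with
$$B_{1/m}(x)\subset\operatorname{conv}D,\qquad D\cap\operatorname{int}B_{1/m}(x)=\emptyset.\tag{4.1}$$
Every nonconvex rolling body belongs to $\mathcal D_m(M)$ for some $m$. We put
$$\mathcal N_m=\{M\in\mathcal M:\mathcal D_m(M)\ne\emptyset\}.$$

**Lemma 4.1.** *Let $M_k\to M$ in $\mathcal M$ and $D_k\in\mathcal D_m(M_k)$. Then, along a subsequence, $D_k\to D$ and $\partial D_k\to\partial D$ in the Hausdorff metric, where $D\in\mathcal D_m(M)$. In particular, $\mathcal N_m$ is closed in $\mathcal M$.*

*Proof.* We may assume that $D_k\to D$ and $\partial D_k\to\Sigma$. The set $\Sigma$ is connected. Passing to the limit in (3.1), we obtain (3.1) for $D$ at every point of $\Sigma$. In particular, $\Sigma\subset\partial D$.

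Conversely, a ball centered at a point of $\partial D$ meets both $D_k$ and its complement for large $k$, so it meets $\partial D_k$. Hence $\Sigma=\partial D$. Conditions (4.1) also pass to the limit. $\square$

Let $h(p)=\max_{x\in M}\langle p,x\rangle$ be the support function of $M$. If $h$ is of class $C^\infty$ outside the origin, we denote by $g(p)$ the restriction of its Hessian to $p^\perp$, where $p\in\mathbb S$. For $b\in\{0,1\}$, we call a symmetric convex body $M$ *$b$-regular* if $h$ has this smoothness and the form
$$g'(p)=g(p)-bI$$
is positive definite for every $p\in\mathbb S$. In that case $M\in\mathcal M$ and $M=K+B_b$, where $K$ is a $0$-regular body with form $g'$. The case $b=1$ is needed only to obtain the estimate for $\beta$ in (2.2).

For a $d\times d$ matrix $Q$, let $\sigma_j(Q)$ be the $j$th elementary symmetric function of its eigenvalues, and let $\sigma(Q)=(\sigma_1(Q),\dots,\sigma_d(Q))$. We use the following facts from [21].

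- The $0$-regular bodies are dense in $\mathcal M$.
- If $\rho I\le g\le\Lambda I$, then every point of $\partial M$ lies in a Euclidean ball of radius $\rho$ contained in $M$, and $M$ is an intersection of Euclidean balls of radius $\Lambda$.
- The surface area measure $\det g(p)\,dp$ depends weakly continuously on the body.
- The integral $\int_{\mathbb S}\sigma_{d-1}(g)\,dp$ is a multiple of an intrinsic volume. Hence it is bounded on bounded families of bodies.

Let $M$ be $0$-regular, let $D$ be an $r$-rolling body, and let $\Sigma=\partial D$. Then $\Sigma$ is touched from both sides at every point by Euclidean balls of some fixed radius $\rho$. Therefore $\Sigma$ is a $C^{1,1}$ hypersurface, and its outer unit normal $N:\Sigma\to\mathbb S$ is Lipschitz with a constant depending only on $\rho$ (see [16]).

We have $z=\nabla h\circ N$. At the points where $N$ is differentiable, define the operator
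$$Q=dz=g(N)\,dN$$
on the tangent space of $\Sigma$. We call such a point a *saddle point* if $dN$ is nonsingular and has eigenvalues of both signs.

We shall use local coordinates in which $\Sigma$ is the graph of a function $u$ on an open ball $U\subset\mathbb R^d$ and $D$ lies below the graph. Put
$$H(y)=h(y,1),\qquad\pi=-\nabla u,\qquad G=\nabla^2H(\pi),\qquad S=\nabla\pi.\tag{4.2}$$
The matrices $G$ and $S$ are symmetric, and $G$ is positive definite. The first $d$ coordinates of $z$ form the vector $\nabla H(\pi)$, so in these coordinates
$$Q=\nabla(\nabla H\circ\pi)=GS.\tag{4.3}$$
Saddle points are the points at which $S$ is nonsingular and indefinite. The symbol $\mathcal H$ denotes Euclidean surface measure.

**Lemma 4.2.** *Let $M$ be $0$-regular, $B_{\rho_1}\subset M\subset B_{\rho_2}$, and $D\in\mathcal D_m(M)$. Then the eigenvalues of $Q$ lie in $[-m,m]$, and $\mathcal H(\partial D)$ is bounded by a constant depending only on $n,m,\rho_1,\rho_2$.*

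*Proof.* Near $a$, the boundaries of the two balls in (3.1), with $r=1/m$, are graphs of functions whose Hessians at the point of contact are $\mp mG^{-1}$. Hence $-mG^{-1}\le S\le mG^{-1}$, which gives the first assertion.

The Lipschitz map $(a,t)\mapsto a+tz(a)$ is injective on $\partial D\times(0,1/(2m))$, since $a$ is the unique nearest point of $D$ to $a+tz(a)$. Its Jacobian is
$$h(N)\det(I+tQ)\ge\rho_12^{-d},$$
and its image lies in $B_{m+\rho_2}$. The area formula gives the second assertion. $\square$

The next lemma is a quantitative variant of the characterizations of convexity due to G. Aumann [1] and to S.-S. Chern and R. K. Lashof [7]. A *cap of radius $\eta$* is a set $\{p\in\mathbb S:|p-p_0|<\eta\}$ with $p_0\in\mathbb S$.

**Lemma 4.3.** *Let $M$ be $0$-regular, let $D\in\mathcal D_m(M)$, and let $X\subset\mathbb S$ be the set of normals at the saddle points of $\Sigma=\partial D$. Then $X\cup(-X)$ contains almost every point of some cap of radius*
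$$\eta=\frac1{8m^2(n+1)}.$$

*Proof.* Call $p\in\mathbb S$ *good* if $dN$ exists and is definite at every point where $N=\pm p$. By the area formula, $N$ maps the set where $dN$ is singular or does not exist to a null set. So almost every $p\notin X\cup(-X)$ is good. Suppose that the lemma is false. Then every cap of radius $\eta$ contains a good vector.

Let $p$ be good. The critical points of $\langle p,\cdot\rangle$ on $\Sigma$ are isolated, hence finite in number, and each is a strict local maximum or minimum. Consider the flow of the Lipschitz tangent field $p-\langle p,N\rangle N$. The basins of attraction of the local maxima are open and disjoint, and they cover the complement of the set of local minima. This complement is connected because $d\ge2$. So there is only one local maximum and, in the same way, only one local minimum.

If $c$ lies strictly between the two critical values, the flow deforms the set $\{y\in\Sigma:\langle p,y\rangle\ge c\}$ within itself into a small coordinate disc about the maximum. Hence this set is contractible.

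Move the point $x$ from (4.1) to the origin. Then $0\notin D$ and $\Sigma\subset B_{2m}$. For each $p\in\mathbb S$, the range of $\langle p,\cdot\rangle$ on $\Sigma$ contains $[-1/m,1/m]$.

Triangulate $\mathbb S$ by simplices of diameter less than $\eta$. For each simplex $\Delta$, of any dimension, choose a good vector $p_\Delta$ such that $|p-p_\Delta|<2\eta$ for all $p\in\Delta$. Put
$$\Sigma_\Delta=\Big\{y\in\Sigma:\langle p_\Delta,y\rangle\ge\frac{n-\dim\Delta}{m(n+1)}\Big\}.$$
These sets are nonempty and contractible. If $\Delta'$ is a proper face of $\Delta$, then
$$|\langle p_\Delta-p_{\Delta'},y\rangle|\le8m\eta=\frac1{m(n+1)}\qquad\forall y\in\Sigma,$$
and so $\Sigma_{\Delta'}\subset\Sigma_\Delta$.

By induction over the skeleta, there is a continuous map $f:\mathbb S\to\Sigma$ with $f(\Delta)\subset\Sigma_\Delta$ for all $\Delta$. It satisfies
$$\langle p,f(p)\rangle\ge\frac1{m(n+1)}-4m\eta>0\qquad\forall p\in\mathbb S.$$
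Thus $f$ has winding number $1$ about the origin. On the other hand, $E\setminus D$ is connected by the Jordan–Brouwer theorem. So the origin can be joined to infinity without meeting $\Sigma$, and the winding number is $0$. This is a contradiction. $\square$

**Lemma 4.4.** *Let $U\subset\mathbb R^d$ be an open ball. Let the maps $\pi_k:U\to\mathbb R^d$ have a common Lipschitz constant and converge uniformly to $\pi$.*

1. *Every minor of $\nabla\pi_k$ converges weakly\* in $L^\infty(U)$ to the corresponding minor of $\nabla\pi$.*
2. *Let $f_k,f\in C^\infty(\mathbb R^d)$, and let $f_k\to f$ weakly\* in $L^\infty$ on every bounded set. Then $f_k(\pi_k)\det\nabla\pi_k\to f(\pi)\det\nabla\pi$ weakly\* in $L^\infty(U)$.*

*Proof.* The first assertion is the classical weak continuity of minors; see [18]. It reduces the second assertion to the case $f=0$. After multiplication by a cutoff function, we may assume that the $f_k$ are supported in one ball.

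Let $Y_k$ be the gradient of the Newtonian potential of $f_k$, normalized by $\operatorname{div}Y_k=f_k$. The field $Y_k$ is smooth. It is the convolution of $f_k$ with a locally integrable kernel, so $Y_k\to0$ locally uniformly. By the Piola identity,
$$f_k(\pi_k)\det\nabla\pi_k=\operatorname{div}\big((\operatorname{adj}\nabla\pi_k)\,Y_k(\pi_k)\big)$$
in the sense of distributions, where $\operatorname{adj}$ denotes the adjugate matrix. The right-hand side tends to zero as a distribution, and the left-hand side is bounded in $L^\infty(U)$. $\square$

The following lemma is the source of the gain in energy.

**Lemma 4.5.** *For any positive $m,\tau,c$ there exists $\gamma=\gamma(d,m,\tau,c)>0$ with the following property. Let $\bar G>0$ and $\bar S$ be symmetric $d\times d$ matrices, and let $\nu$ be a probability measure on pairs $(G,S)$ of symmetric matrices. Assume that*

1. *for $\nu$-almost all pairs, $\bar G/2\le G\le2\bar G$ and the eigenvalues of $GS$ lie in $[-m,m]$;*
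2. *$\bar S$ is indefinite, $|\det\bar G\bar S|\ge\tau$, and the eigenvalues of $\bar G\bar S$ lie in $[-m,m]$;*
3. *$\int\det S\,d\nu=\det\bar S$, $\int\operatorname{adj}S\,d\nu=\operatorname{adj}\bar S$, and $\int G\det S\,d\nu=\bar G\det\bar S$;*
4. *for all $v,w\in\mathbb R^d$,*
$$\int\langle(G-\bar G)v,w\rangle^2\,\frac{\det S}{\det\bar S}\,d\nu\ge c\,\langle\bar Gv,v\rangle\langle\bar Gw,w\rangle.$$

*Then*
$$\int|\sigma(GS)-\sigma(\bar G\bar S)|^2\,d\nu\ge\gamma.\tag{4.4}$$

*Proof.* For $T=\bar G^{-1/2}$, the substitution $(G,S)\mapsto(TGT,T^{-1}ST^{-1})$ preserves the assumptions and the integral in (4.4). So we may assume that $\bar G=I$. Then all the matrices range over a fixed compact set.

The assumptions are preserved under weak convergence of $\nu$ and convergence of $\bar S$. For the indefiniteness of $\bar S$, note that its eigenvalues are bounded away from zero. It therefore suffices to show that the integral in (4.4) cannot vanish.

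Suppose that it vanishes. Then $GS$ has the same eigenvalues as $\bar S$ for $\nu$-almost all pairs. In particular, $\det S/\det\bar S>0$. By condition 3,
$$d\nu'=\frac{\det S}{\det\bar S}\,d\nu$$
is a probability measure equivalent to $\nu$, and
$$\int S^{-1}\,d\nu'=\bar S^{-1},\qquad\int G\,d\nu'=I.\tag{4.5}$$

Let $\lambda_-<0<\lambda_+$ be the least and the greatest eigenvalues of $\bar S^{-1}$, and let $w_-,w_+$ be corresponding unit eigenvectors. They are orthogonal. Since $G^{-1}S^{-1}$ has the same eigenvalues as $\bar S^{-1}$, the matrices
$$\lambda_+G-S^{-1},\qquad S^{-1}-\lambda_-G$$
are positive semidefinite almost everywhere. By (4.5), their quadratic forms have mean zero at $w_+$ and $w_-$, respectively. Hence
$$S^{-1}w_+=\lambda_+Gw_+,\qquad S^{-1}w_-=\lambda_-Gw_-$$
almost everywhere.

The symmetry of $S^{-1}$ and $G$ now gives $(\lambda_+-\lambda_-)\langle Gw_+,w_-\rangle=0$. Thus $\langle(G-I)w_+,w_-\rangle=0$ almost everywhere, contrary to condition 4. $\square$

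## 5. Proof of Theorem 3.1

We first construct the ripples. The constant $c_0$ below does not depend on $M$, which will allow us to iterate the construction.

**Lemma 5.1.** *There is $c_0=c_0(n)>0$ with the following property. For every $b$-regular body $M$ there are $b$-regular bodies $M_\varepsilon$, defined for small $\varepsilon>0$, whose support functions $h_\varepsilon$ and forms $g_\varepsilon$ satisfy the following conditions.*

1. *We have $g/2\le g_\varepsilon\le2g$, and $h_\varepsilon\to h$ in $C^1(\mathbb S)$ as $\varepsilon\to+0$.*
2. *For smooth tangent fields $v,w$ on an open subset of $\mathbb S$,*
$$(g_\varepsilon-g)(v,w)\to0,\qquad\big((g_\varepsilon-g)(v,w)\big)^2\to q(v,w)$$
*locally weakly\* in $L^\infty$. Here $q$ is a smooth field of biquadratic forms such that*
$$q(v,w)\ge c_0\,g'(v,v)\,g'(w,w).$$

*Proof.* Fix $2d-1$ linear functionals on $\mathbb R^d$, any $d$ of which are linearly independent. For any two nonzero vectors, at least one of these functionals vanishes on neither. Scale the functionals and transfer them to $(p^\perp,g'(p))$ by an isometry. For each $p\in\mathbb S$, this gives vectors $\xi_1,\dots,\xi_{2d-1}\in\mathbb R^n$ such that
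$$\sum_j\langle\xi_j,v\rangle^2<\tfrac13g'(v,v),\qquad\sum_j\langle\xi_j,v\rangle^2\langle\xi_j,w\rangle^2>c_1\,g'(v,v)\,g'(w,w)\tag{5.1}$$
for all nonzero $v,w\in p^\perp$, where $c_1=c_1(n)>0$. With the same vectors, (5.1) holds at all points near $p$. Since $M$ is symmetric, it also holds at their antipodes.

Every open cover of $\mathbb S$ has a finite open refinement of multiplicity at most $n$. We can therefore choose a finite smooth partition of unity $\{\chi_i\}$ with $\max_i\chi_i\ge1/n$, and for each $i$ a group of vectors satisfying (5.1) on $\pm\operatorname{supp}\chi_i$.

Number the vectors of all the groups consecutively. After a small perturbation, they are nonzero and $\xi_j\ne\pm\xi_l$ for $j\ne l$. If $\xi_j$ belongs to the $i$th group, put $a_j(p)=(\chi_i(p)+\chi_i(-p))/2$. Define
$$h_\varepsilon(p)=h(p)+\varepsilon^2\sum_ja_j(p)\cos\frac{\langle\xi_j,p\rangle}\varepsilon,\qquad p\in\mathbb S,$$
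and extend $h_\varepsilon$ by positive homogeneity. This function is even, $h_\varepsilon\to h$ in $C^1(\mathbb S)$, and
$$(g_\varepsilon-g)(v,w)=-\sum_ja_j(p)\langle\xi_j,v\rangle\langle\xi_j,w\rangle\cos\frac{\langle\xi_j,p\rangle}\varepsilon+O(\varepsilon)|v||w|.\tag{5.2}$$
By the first inequality in (5.1), $-g'/2\le g_\varepsilon-g\le g'/2$ for small $\varepsilon$. Hence $h_\varepsilon$ is the support function of a $b$-regular body, and condition 1 holds.

For $\xi\ne0$, the functions $\cos(\langle\xi,p\rangle/\varepsilon)$ tend weakly\* to zero on $\mathbb S$ by the Riemann–Lebesgue lemma. Applying this to (5.2) and to its square, we obtain the limits in condition 2 with
$$q(v,w)=\frac12\sum_ja_j^2\langle\xi_j,v\rangle^2\langle\xi_j,w\rangle^2.$$
The second inequality in (5.1) gives the required bound with $c_0=c_1/(8n^2)$. $\square$

For each $b$-regular $M$ we fix such a family and call its members the *corrugations* of $M$. For a rolling body $D$, define the *energy*
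$$\mathcal E(M,D)=\int_{\partial D}|\sigma(Q)|^2\,d\mathcal H.$$

**Lemma 5.2.** *For $m\in\mathbb N$, $\tau>0$, and $\alpha\in(0,1]$ there is $\gamma=\gamma(n,m,\tau,\alpha)>0$ with the following property. Let $M$ be $b$-regular and $\varepsilon_k\to+0$. Let the bodies $D_k\in\mathcal D_m(M_{\varepsilon_k})$ converge, together with their boundaries, to $D\in\mathcal D_m(M)$. Let $\Sigma^*$ be the set of saddle points of $\partial D$ at which $|\det Q|\ge\tau$ and $g'(N)\ge\alpha I$. Then*
$$\liminf_{k\to\infty}\mathcal E(M_{\varepsilon_k},D_k)\ge\mathcal E(M,D)+\gamma\,\mathcal H(\Sigma^*).$$

*Proof.* We may assume that the lower limit is a limit. Since $g_{\varepsilon_k}\ge g/2$, all the surfaces $\partial D_k$ and $\partial D$ are touched from both sides by Euclidean balls of one radius. So $\partial D$ is covered by finitely many open cylinders with the following property. In each of them, $\partial D$ and $\partial D_k$, for large $k$, are graphs of functions $u$ and $u_k$ on a ball $U$, the gradients $\nabla u_k$ have a common Lipschitz constant, and $u_k\to u$ in $C^1(U)$.

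Fix one cylinder. Let $H_k,\pi_k,G_k,S_k$ be the objects (4.2) for $M_{\varepsilon_k}$ and $D_k$. Let $H,\pi,\bar G,\bar S$ be those for $M$ and $D$.

The sequence $(G_k,S_k)$ is bounded in $L^\infty(U)$. By the fundamental theorem on Young measures [18], after passing to a subsequence there are probability measures $\nu_x$, $x\in U$, such that
$$F(G_k,S_k)\to\int F\,d\nu_x\quad\text{weakly* in }L^\infty(U)$$
for every continuous function $F$. We verify the assumptions of Lemma 4.5 for $\nu_x$, $\bar G(x)$, $\bar S(x)$ at almost every $x$ corresponding to a point of $\Sigma^*$.

Condition 1 follows from Lemmas 4.2 and 5.1(1) and the uniform convergence $\nabla^2H(\pi_k)\to\bar G$. Condition 2 follows from Lemma 4.2 and the definition of $\Sigma^*$. The first two equalities in condition 3 follow from Lemma 4.4(1).

For the remaining conditions, put $\ell(y)=|(y,1)|$ and $p(y)=(y,1)/\ell(y)$. By the homogeneity of the support function,
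$$\langle\nabla^2H(y)v,w\rangle=\ell(y)\,g(dp\,v,dp\,w),\qquad v,w\in\mathbb R^d,$$
where $g$ is taken at $p(y)$. The same formula relates $H_k$ to $g_{\varepsilon_k}$. By Lemma 5.1(2), we have, locally weakly\* on $\mathbb R^d$,
$$\nabla^2H_k\to\nabla^2H,\qquad\langle(\nabla^2H_k-\nabla^2H)v,w\rangle^2\to\ell^2q(dp\,v,dp\,w).$$

Apply Lemma 4.4(2) to these two sequences. The first gives the third equality in condition 3. The second gives, for almost all $x$,
$$\int\langle(G-\bar G)v,w\rangle^2\det S\,d\nu_x=\ell^2q(dp\,v,dp\,w)\,\det\bar S,\tag{5.3}$$
where the right-hand side is evaluated at $y=\pi(x)$. Taking rational $v,w$ first, we see that the exceptional null set can be chosen independent of $v,w$.

At points of $\Sigma^*$ we have $g=g'+bI\le(2/\alpha)g'$. So (5.3) and the bound on $q$ give condition 4 with $c=c_0\alpha^2/4$. Thus Lemma 4.5 applies, with a constant $\gamma$ depending only on $n,m,\tau,\alpha$.

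The maps $\nabla H_k\circ\pi_k$ have a common Lipschitz constant and converge uniformly to $\nabla H\circ\pi$. Each $\sigma_j$ is a sum of minors. Therefore (4.3) and Lemma 4.4(1) yield
$$\int\sigma(GS)\,d\nu_x=\sigma(\bar G\bar S)$$
for almost all $x\in U$. Hence the weak\* limit of $|\sigma(G_kS_k)|^2$ equals
$$|\sigma(\bar G\bar S)|^2+\int|\sigma(GS)-\sigma(\bar G\bar S)|^2\,d\nu_x.$$
The second term is nonnegative, and it is at least $\gamma$ almost everywhere over $\Sigma^*$.

Finally, take a continuous partition of unity near $\partial D$ subordinate to the cylinders. In each chart, its restrictions to the graphs and the area elements $\sqrt{1+|\nabla u_k|^2}$ converge uniformly. Integrating and summing over the charts, we obtain the assertion. $\square$

**Lemma 5.3.** *Let $M_0$ be $b$-regular and $m\in\mathbb N$. There exists $k\in\mathbb N$ with the following property. If $M_{i+1}=(M_i)_{\varepsilon_i}$ for $i=0,\dots,k-1$, and each $\varepsilon_i$ is sufficiently small, depending on $M_i$, then $M_k\notin\mathcal N_m$.*

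*Proof.* Take $\eta$ from Lemma 4.3. By Lemma 4.2 and the facts from [21] listed in Sec. 4, there are an open neighborhood $\mathcal V$ of $M_0$ and numbers $C_0,\theta>0$, $\alpha\in(0,1]$ such that every $b$-regular $M\in\mathcal V$ has the following properties:

- $\mathcal H(\partial D)\le C_0$ and $\mathcal E(M,D)\le C_0$ for all $D\in\mathcal D_m(M)$;
- the even measure $d\mu=\det g'(p)\,dp$ gives mass at least $4\theta$ to every cap of radius $\eta$;
- the set $\Omega=\{p\in\mathbb S:g'(p)\ge\alpha I\}$ satisfies $\mu(\mathbb S\setminus\Omega)\le\theta$.

For the second property, apply weak continuity to the caps of a finite cover of $\mathbb S$ by caps of radius $\eta/2$. For the third, use the inequality $\det g'\le\alpha\,\sigma_{d-1}(g')$ outside $\Omega$.

Let $M\in\mathcal V$ be $b$-regular and $D\in\mathcal D_m(M)$. For the set $X$ of Lemma 4.3 we get $\mu(X)\ge2\theta$, so $\mu(X\cap\Omega)\ge\theta$. Let $\Sigma'$ be the set of saddle points with normal in $\Omega$. By the area formula,
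$$\int_{\Sigma'}|\det Q|\,d\mathcal H\ge\int_{X\cap\Omega}\det g\,dp\ge\theta.$$
Put $\tau=\theta/(2C_0)$. The points with $|\det Q|<\tau$ contribute at most $\theta/2$ to the first integral, and $|\det Q|\le m^d$. Hence the set $\Sigma^*$ of Lemma 5.2 satisfies
$$\mathcal H(\Sigma^*)\ge\frac\theta{2m^d}.\tag{5.4}$$

For $b$-regular $M\in\mathcal V$, define
$$e(M)=\inf\{\mathcal E(M,D):D\in\mathcal D_m(M)\}.$$
Then $e(M)\in[0,C_0]$ if $M\in\mathcal N_m$, and $e(M)=+\infty$ otherwise. We claim that
$$\liminf_{\varepsilon\to+0}e(M_\varepsilon)\ge e(M)+2\gamma_1,\qquad\gamma_1=\frac{\gamma\theta}{4m^d},\tag{5.5}$$
where $\gamma$ is given by Lemma 5.2. If the left-hand side is finite, choose a sequence of parameters $\varepsilon\to+0$ and bodies in $\mathcal D_m(M_\varepsilon)$ whose energies tend to it. By Lemma 4.1, a subsequence converges to a body in $\mathcal D_m(M)$. Lemma 5.2 and (5.4) then give (5.5).

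Thus, for all sufficiently small $\varepsilon$, we have $M_\varepsilon\in\mathcal V$ and $e(M_\varepsilon)\ge e(M)+\gamma_1$. The number $\gamma_1>0$ is the same for all $b$-regular $M\in\mathcal V$. After $k>C_0/\gamma_1$ steps we obtain $e(M_k)>C_0$, that is, $M_k\notin\mathcal N_m$. $\square$

*Proof of Theorem 3.1.* (1) The $0$-regular bodies are dense in $\mathcal M$. By Lemma 5.3 with $b=0$, each of them is a limit of bodies outside $\mathcal N_m$. Since $\mathcal N_m$ is closed, it is nowhere dense. For $M\notin\bigcup_m\mathcal N_m$, every rolling body is convex.

(2) Choose numbers $1\ge t_0>t_1>\cdots$ tending to zero such that
$$\omega(t)\le2^{-l-9}t^2\qquad\forall t\in(0,t_l].$$
Take $b=1$ and $M_0=B_2$, and apply Lemma 5.3 successively for $m=1,2,\dots$. We obtain a sequence of $1$-regular bodies $M_l$, each a corrugation of the preceding one, and indices $l(m)$ such that $M_{l(m)}\notin\mathcal N_m$. Since $\mathcal N_m$ is closed, there is $\rho_m>0$ such that no element of $\mathcal N_m$ lies within distance $\rho_m$ of $M_{l(m)}$.

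Each step can be made as short as we wish once the preceding steps are fixed. So we can arrange that the sequence converges to a symmetric convex body $M$ with
$$\operatorname{dist}_H(M,M_l)\le2^{-l-8}t_{l+1}^2,\qquad\operatorname{dist}_H(M,M_{l(m)})\le\rho_m\tag{5.6}$$
for all $l$ and $m$. In particular, $B_1\subset M\subset B_3$.

Let $t\in[t_{l+1},t_l]$, and let $x,y\in M$ satisfy $\|x-y\|\ge t$. Then $|x-y|\ge t$. By (5.6), there are $x',y'\in M_l$ within Euclidean distance $2^{-l-8}t^2$ of $x,y$, respectively. They satisfy $|x'-y'|\ge t/2$.

By Lemma 5.1(1), $M_l$ is an intersection of Euclidean balls of radius $2^{l+1}$. It therefore contains the Euclidean ball about $(x'+y')/2$ of radius
$$\frac{|x'-y'|^2}{8\cdot2^{l+1}}\ge2^{-l-6}t^2.$$
Using (5.6) again, we see that $M$ contains the Euclidean ball of radius $2^{-l-7}t^2$ about $(x+y)/2$. Since $M\subset B_3$, it follows that
$$\delta(t)\ge2^{-l-9}t^2\ge\omega(t).$$
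In particular, $M$ is strictly convex.

The ball $B_1$ is a summand of every $M_l$, and hence of $M$. So each $x\in\partial M$ lies in a Euclidean unit ball contained in $M$. If $p$ is the outer normal to that ball at $x$, then
$$\|x+y\|\le1+\frac{\langle p,y\rangle}{\langle p,x\rangle}+O(|y|^2)$$
uniformly in $x$. Adding this inequality for $y$ and $-y$, we get $\beta(t)=O(t^2)$.

Thus $M\in\mathcal M$ and (2.2) holds. By (5.6), $M$ belongs to none of the sets $\mathcal N_m$. $\square$

## 6. Proof of Theorems 2.1, 2.2, and 3.2

Theorems 2.1 and 2.2 follow from Theorem 3.1 and the next lemma.

**Lemma 6.1.** *Let $M\in\mathcal M$. If every rolling body is convex, then $M$ is rigid.*

*Proof.* Let $A$ be compact, connected, and uniformly $R$-prox-regular. Fix $s\in(0,R/2)$, and let $V$ be a component of the complement of the compact connected set $A_s=A+\mathfrak B_s$. The closed sets $\overline V$ and $E\setminus V$ are connected and cover $E$. Since $\mathbb R^n$ is unicoherent, their intersection $\partial V$ is connected.

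Let $y\in\partial V$, so that $\varrho(y,A)=s$. Choose $y_k\in V$ with $y_k\to y$, points $a_k\in P(y_k,A)$, and put $z_k=(y_k-a_k)/\|y_k-a_k\|$. We may assume that $a_k\to a$ and $z_k\to z$. Then $y=a+sz$.

By (1.1), $\varrho(a_k+tz_k,A)=t$ for $t\in[0,R]$. Hence, for large $k$, the segment from $y_k$ to $a_k+Rz_k$ misses $A_s$ and lies in $V$. So $a+Rz\in\overline V$ and $\varrho(a+Rz,A)=R$. The open ball of radius $R-s$ about $a+Rz$ misses $A_s$ and meets $V$, so it lies in $V$. Therefore
$$\operatorname{int}\mathfrak B_s(y+sz)\subset V,\qquad\mathfrak B_s(y-sz)=\mathfrak B_s(a)\subset E\setminus V.$$
If $V$ is unbounded, this shows that $E\setminus V$ is a rolling body, and so it is convex. If $V$ is bounded, it shows that $\overline V$ is a rolling body with boundary $\partial V$, and so $V=\operatorname{int}\overline V$ is convex.

Now let $W$ be a component of $E\setminus A$. Any path in $W$ misses $A_s$ for small $s$. If $W$ is bounded, any two of its points therefore lie in a convex component $V\subset W$ of some $E\setminus A_s$. Hence $W$ is convex. If $W$ is the unbounded component, it is the union of the unbounded components of the sets $E\setminus A_s$. Hence $C=E\setminus W$ is compact and convex.

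Finally, let $W$ be a bounded component. The set
$$C_W=\{c\in E:\operatorname{int}\mathfrak B_R(c)\subset W\}$$
is compact and convex. A point $x\in W$ with $\varrho(x,A)\ge R$ belongs to $C_W$. Any other point of $W$ lies in the open ball from (1.1), which is contained in $W$. Thus $W=C_W+\operatorname{int}\mathfrak B_R$.

The bounded components are disjoint subsets of $C$, and each contains an open ball of radius $R$. So there are finitely many of them, and $A$ has the form (2.1). $\square$

*Proof of Theorem 3.2.* By scaling, it suffices to treat one value of $R$ and all $r>0$. Consider the four convex *plates*
$$I_\pm=\{(\pm1,t,\pm t):|t|\le2\}\times[-1,1]^{n-3},$$
$$J_\pm=\{(t,\pm1,\pm t):|t|\le2\}\times[-1,1]^{n-3}.$$
They lie on the hypersurface $x_3=x_1x_2$, and $I_+\cap I_-=J_+\cap J_-=\emptyset$. Each plate has a common relative interior point with each of the two plates of the other family. Together with those two plates, it affinely spans $E$.

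For $\zeta\in(0,1]$, let $J_\pm^\zeta$ be the plate $J_\pm$ shifted by $\zeta$ along the third coordinate axis. Choose $L$ so that all these plates lie in $\mathfrak B_{L-1}$. Put
$$A_1=I_+\cup I_-,\qquad A_2=\big(J_+^\zeta\cup J_-^\zeta\cup\partial\mathfrak B_L\big)+\mathfrak B_{\zeta^2}.$$
For small $\zeta$ these sets are disjoint. The components of each are convex sets or a spherical shell, and their mutual distances are bounded below independently of $\zeta$. Hence $A_1$ and $A_2$ are uniformly $R$-prox-regular for some $R>0$ independent of $\zeta$.

Suppose that, for some $r>0$ and all small $\zeta$, there is an $r$-rolling set $D$ with $A_1\subset D$ and $A_2\cap\operatorname{int}D=\emptyset$. Since $D=\overline{\operatorname{int}D}$, the set $D$ misses $J_\pm^\zeta$ and $\partial\mathfrak B_L$. So $D\cap\mathfrak B_L$ is a compact $r$-rolling set. By Remarks 2.2 and 3.1 and the rigidity of $M$, each of its components has the form (2.1) with $r$ in place of $R$.

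Call a convex body $F\subset\mathfrak B_L$ *admissible* if each of its boundary points lies in a ball of radius $r$ contained in $F$. The convex hull of each component is admissible, and so is the closure of each hole. We claim that some admissible body contains one of the plates $I_\pm,J_\pm^\zeta$, while its interior misses both plates of the other family.

Let $Z$ be the component containing $I_+$. If both plates $J_\pm^\zeta$ miss $\operatorname{conv}Z$, take $F=\operatorname{conv}Z$. Otherwise one of them lies in a hole $W$ of $Z$. If $W$ misses $I_-$, take $F=\overline W$.

In the remaining case, $I_-$ lies in another component $Z'$, and $\operatorname{conv}Z'\subset W$. If both plates $J_\pm^\zeta$ miss $\operatorname{conv}Z'$, take $F=\operatorname{conv}Z'$. Otherwise one of them lies in a hole $W'\subset W$ of $Z'$. This hole misses both $I_+$ and $I_-$, and we take $F=\overline{W'}$. The claim is proved.

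Letting $\zeta\to+0$ along a suitable sequence, we obtain an admissible body $F$ with the same property for the unshifted plates. The four cases are alike, so assume that $I_+\subset F$ and $J_\pm\cap\operatorname{int}F=\emptyset$.

Let $\Pi_\pm$ be a hyperplane separating $J_\pm$ from $F$. It passes through a common relative interior point of $I_+$ and $J_\pm$, so it contains both of these plates. Thus $\Pi_+$ and $\Pi_-$ both support $F$ at the points of $I_+$. An admissible body is smooth because $M$ is smooth. Hence $\Pi_+=\Pi_-$. This hyperplane contains $I_+\cup J_+\cup J_-$, which is impossible because these plates affinely span $E$. $\square$
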